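# GENERATING A UNIMODAL SUMMAND FROM COPIES OF THE SUM, WITH AN APPLICATION TO THE KOLMOGOROV–SMIRNOV DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

## SYNOPTIC ABSTRACT

Let $X$ be the sum of $m\ge2$ independent copies of a random variable $Y$ with unknown density. We show that a single algorithm, reading finitely many independent copies of $X$, returns a variate with exactly the law of $Y$, provided that the density of $Y$ is unimodal and is the only unimodal density compatible with $X$. On classes of self-decomposable densities with uniform moment and smoothness bounds, the number of copies read can be given a finite moment of any order below $1/(2m)$. On one such class no order above $1/(2m)$ is attainable, even when $X$ is the square of a Kolmogorov–Smirnov variate. For $m=2$ the output is then a multiple of a Cramér–von Mises variate, which we show is not a scale mixture of the input.

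*Key Words and Phrases:* random variate generation; series method; convolution root; Bernoulli factory; Kolmogorov–Smirnov distribution.

## 1. INTRODUCTION

Fix an integer $m\ge2$ and let $X=Y_1+\dots+Y_m$, where the $Y_i$ are independent with density $f$. Suppose that we have a generator for $X$ and want one for $Y$, knowing only that $f$ lies in a class $\mathcal F$. An algorithm may read independent copies of $X$ one at a time, and may use independent uniform variates. It is *correct on* $\mathcal F$ if, for every $f\in\mathcal F$, it almost surely stops after $N<\infty$ copies and its output has density $f$. The cost is $N$; other computation is not counted.

The question comes from the paper of Devroye (1981) on the series method. Let $K$ and $W^2$ have the limit laws of the Kolmogorov–Smirnov and Cramér–von Mises statistics. The characteristic functions tabulated there show that $4K^2/\pi^2$ is distributed as the sum of two independent copies of $W^2$. Devroye had a generator for $K$, and remarked that he knew no simple function of $K$ with the law of $W^2$. A quantile transformation has that law, but it ignores the relation between the two variables. We ask whether the relation alone is enough.

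A function $f:\mathbb R\to[0,\infty]$ is *unimodal* if it is nondecreasing on some $(-\infty,a]$ and nonincreasing on $[a,\infty)$.

**Theorem 1.** *There is an algorithm, depending only on $m$, that is correct on the class of all unimodal densities whose $m$-fold convolution is shared by no other unimodal density.*

Two densities with the same convolution power clearly cannot both be produced. The uniqueness condition holds if $Ee^{\lambda Y}<\infty$ for some $\lambda\ne0$, or if the characteristic function of $Y$ has no zeros, since in both cases the transform of $X$ determines that of $Y$. Thus Theorem 1 covers all unimodal densities on a half-line and all log-concave densities. Unimodality cannot be omitted (Remark 1).

Call $\mathcal F$ *regular* if its members are self-decomposable and, for every $j$, both $E|Y|^j$ and $\sup_t|t|^j|Ee^{itY}|$ are bounded over $\mathcal F$. Let $G_1,G_2,\dots$ be independent gamma$(1/m)$ variables. An example of a regular class is the class $\mathcal G$ of densities of
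$$Y=\sum_{j\ge1}\lambda_jG_j,\qquad 1/4\le j^2\lambda_j\le1 .$$
Write $f_0$ for the member with $\lambda_j=1/(2j^2)$. When $f=f_0$, $X$ is distributed as $K^2$, and for $m=2$, $Y$ is distributed as $\pi^2W^2/4$.

**Theorem 2.** *If $\mathcal F$ is regular and $0<\gamma<1/(2m)$, there is an algorithm, correct on $\mathcal F$, with $\sup_{f\in\mathcal F}EN^\gamma<\infty$.*

**Theorem 3.** (a) *There is a regular class containing $f_0$ on which every correct algorithm has $EN^\gamma=\infty$ at $f=f_0$, for all $\gamma>1/(2m)$.*

(b) *Every algorithm that is correct on $\mathcal G$ has $EN=\infty$ at $f=f_0$.*

The critical exponent for halving is therefore $1/4$. These results describe what can be extracted from a black box. We do not propose the algorithms as practical generators for a known law.

Let $g$ be the density of $X/m$, and put $c=m^{-2}$. For unimodal $f$ we will see that $f=wg$ with $w\ge c$. The series method would need sure bounds converging to $w$, and a finite sample does not supply them. We use confidence bounds instead, and let the floor $c$ pay for their errors.

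Take integers $n_1,B\ge2$, and put $n_0=1$ and $n_k=n_1B^{k-1}$. Let $L_k(x)$ be a Borel function of $x$ and of the first $n_k$ copies in a sample, with $c\le L_k\le\sqrt{n_k}$. Assume that for $g$-almost every $x$:

(i) $P\{L_k(x)<L_{k-1}(x)\}\le c/(4n_k^2)$ for all $k\ge2$;

(ii) $EL_k(x)\to w(x)$.

With $L_0=c$, define
$$D_k=(1-1/n_k)L_k-(1-1/n_{k-1})L_{k-1},\qquad \delta_k=c/n_k .$$
Then $w=\sum_kED_k$. Algorithm R1 turns this series into a point $Z$ with a nonnegative weight $Q$, and Algorithm R0 selects one of a sequence of such points.

**Algorithm R0 (Selection).**

0.1 Generate a uniform $(0,1)$ variate $U$ and set $S=U$.

0.2 Obtain a new pair $(Z,Q)$ from R1. If $Q>S$, exit with $Z$.

0.3 Set $S=S-Q+1$ and go to 0.2.

**Algorithm R1 (The Series Method with Confidence Bounds).**

1.1 For each $k\ge1$, go to 1.2 with index $k$ with probability $p_k=1/(4k^2n_k)$, and to 1.3 with index $k$ with probability $q_k=c/(4k^2n_k^3)$. With the remaining probability, exit with $(0,0)$.

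1.2 Read $n_k$ copies and form $D_k$. Read $n_k$ more and divide them by $m$, obtaining $x_1,\dots,x_{n_k}$. Let $d_i=(D_k(x_i)-\delta_k)^+$ and let $A_k$ be the average of the $d_i$. Exit with $Q=A_k/p_k$ and with $Z=x_i$ chosen with probability proportional to $d_i$ (with $Z=0$ if $A_k=0$).

1.3 Read one copy and set $Z=X/m$. With $Z$ held fixed, generate a bit $I$ of mean $E(\delta_k-D_k(Z))^+/\delta_k$, as explained in Section 2. Exit with $Z$ and $Q=\delta_k(1-I)/q_k$.

Exact simulation from a source of unknown law began, for coins, with the Bernoulli factories of Keane and O'Brien (1994) and Nacu and Peres (2005); see Morina et al. (2022) for finite alphabets. Data thinning (Neufeld et al. (2024)) splits a variate exactly within given parametric families. Linton and Whang (2002) and Meister (2007) estimate $f$ from copies of $X$ by taking a root of the empirical characteristic function, as we do for Theorem 2, but the result is only an approximation. We know of no earlier exact method for convolution roots on a nonparametric class.

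Several of our tools are borrowed. The stopping rule of R0 is a weighted form of the extra head scheme of Holroyd and Peres (2005). Random bounds that are monotone only in the mean appear in Łatuszyński et al. (2011), and randomized telescoping sums in Rhee and Glynn (2015). The difficulty of keeping such sums nonnegative is studied by Jacob and Thiery (2015). The bounds used for Theorem 1 are of the type introduced by Hengartner and Stark (1995).

The algorithms are analyzed in Section 2. Theorems 1 and 2 are proved in Section 3, and Theorem 3 in Section 4. The letter $C$ denotes constants that may depend on $m$, on the class and on fixed parameters.

## 2. ANALYSIS OF ALGORITHMS R0 AND R1

**Lemma 1.** *Suppose that the pairs $(Z_i,Q_i)$ supplied to R0 are independent and identically distributed, that $Q\ge0$, and that*
$$E[Q;\,Z\in A]=\int_Af\quad\text{for all Borel sets }A. \tag{1}$$
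*Then the number $T$ of pairs used satisfies*
$$P(T>n)=\tfrac12E\,\big|(Q_1+\dots+Q_n)/n-1\big|, \tag{2}$$
*and the output has density $f$.*

*Proof.* Put $R_k=\sum_{i\le k}(1-Q_i)$, which has mean zero. We have $T>n$ if and only if $\min_{1\le k\le n}R_k\ge1-U$. As $R_1\le1$, it follows that $P(T>n)=E(\min_{1\le k\le n}R_k)^+$.

Let $M_n=\min(0,R_1,\dots,R_n)$. Splitting off the first step gives $E\min_{1\le k\le n}R_k=EM_{n-1}$, so $P(T>n)=EM_{n-1}-EM_n$. The formula $EM_n=-\sum_{k\le n}ER_k^-/k$ of Kac (1954) now gives (2). By the law of large numbers in $L^1$, $T<\infty$ almost surely.

Let $\nu_n$ be the law of $S$ after $n$ rounds, restricted to $\{T>n\}$. One round discards the states $s<Q$ and sends the others to $s-Q+1$. It therefore carries Lebesgue measure on $[0,\infty)$ to Lebesgue measure on $[1,\infty)$. Since $\nu_0$ is Lebesgue measure on $(0,1)$, induction shows that $\nu_0+\dots+\nu_n$ is at most Lebesgue measure. Hence
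$$P(Z_T\in A)=\sum_{n\ge0}\int P(Q>s,Z\in A)\,\nu_n(ds)\le E[Q;Z\in A].$$
Both sides are probability measures in $A$, so they are equal. ∎

Step 1.3 uses the following theorem of Huber (2016). Given a known $H>1$ and a coin of unknown bias $p\le1/(2H)$, one can generate a bit of mean $Hp$ with at most $19H$ flips on average.

**Lemma 2.** *Suppose that $f=wg$ and that* (i) *and* (ii) *hold. Then R0 and R1 generate a variate with density $f$. Suppose also that, for some $0<\beta\le1/4$ and all $k\ge1$,*
$$E\Big(\int|w-L_k|\,g\Big)^2\le Cn_k^{-2\beta}. \tag{3}$$
*Then $EN^\gamma$ is finite for $0<\gamma<\beta$, with a bound depending only on $\gamma$, $\beta$, $m$, $n_1$, $B$ and the constant in* (3).

*Proof.* We have $|D_k|\le\sqrt{n_k}$ and
$$D_k=(1-1/n_{k-1})(L_k-L_{k-1})+(1/n_{k-1}-1/n_k)L_k. \tag{4}$$
Thus $D_1\ge\delta_1$, and $D_k\ge\delta_k$ whenever $L_k\ge L_{k-1}$.

In step 1.3, one flip consists of forming $D_k$ from $n_k$ fresh copies and declaring success with probability $(\delta_k-D_k(Z))^+/(2n_k)$. Take $H=2n_k/\delta_k=2n_k^2/c$. By (i), the bias of this coin is at most $1/(2H)$. Huber's theorem then gives the bit $I$, using at most $38n_k^3/c$ copies on average. So one call of R1 reads, on average, at most $\sum_k41/(4k^2)<17$ copies.

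For a given $k$, steps 1.2 and 1.3 contribute to $E[Q;Z\in A]$ the nonnegative amounts
$$\int_AE(D_k-\delta_k)^+\,g\qquad\text{and}\qquad\int_A\big(\delta_k-E(\delta_k-D_k)^+\big)\,g .$$
Their sum is $\int_AED_k\,g$. Summing over $k$ and using (ii) and monotone convergence gives (1), so Lemma 1 applies.

Now assume (3), and put $J_k=\int|D_k|g$. By (4), $EJ_k^2\le Cn_k^{-2\beta}$. Conditioning on $D_k$,
$$EA_k^2\le EJ_k^2+n_k^{-1/2}EJ_k\le Cn_k^{-2\beta}.$$
Choose $\gamma'\in(\gamma,\beta)$ and let $\alpha=1/(1-\gamma')$, so that $1<\alpha<4/3$. Then
$$EQ^\alpha\le\sum_k\big(p_k^{1-\alpha}EA_k^\alpha+q_k^{1-\alpha}\delta_k^\alpha\big)\le C\sum_kk^{2\alpha-2}\big(n_k^{\alpha(\gamma'-\beta)}+n_k^{2\alpha-3}\big)<\infty .$$
By von Bahr and Esseen (1965), $E|R_n|^\alpha\le2nE|Q-1|^\alpha$. Hence (2) gives $P(T>n)\le Cn^{-\gamma'}$. Finally, by Wald's identity and Markov's inequality,
$$P(N>n)\le P(T>n)+17\,E\min(T,n)/n\le Cn^{-\gamma'}.\qquad∎$$

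## 3. UNIMODAL AND SELF-DECOMPOSABLE DISTRIBUTIONS

**Unimodal distributions.** Convolutions of nonnegative functions are understood pointwise, with values in $[0,\infty]$. In particular, $g(x)=mf^{*m}(mx)$.

**Lemma 3.** *If $u$ is unimodal with integral $\eta<\infty$, then $u^{*m}(mx)\le m\eta^{m-1}u(x)$ wherever $u(x)<\infty$.*

*Proof.* The left side is the integral of $\prod u(y_i)$ over the hyperplane $\sum y_i=mx$, parametrized by any $m-1$ of the coordinates. Suppose that $x$ is at or to the right of the mode. At each point of the hyperplane some $y_i\ge x$, and then $u(y_i)\le u(x)$. For each $i$, the part where $y_i\ge x$ contributes at most $u(x)\eta^{m-1}$. The other case is symmetric. ∎

Thus $g\le m^2f$. Put $w_f=f/g$, with the value $\infty$ where $g=0$ or $f=\infty$. Then $w_f\ge c$ everywhere. Also $f=w_fg$ almost everywhere, because $g>0$ in the interior of the interval $\{f>0\}$. Let $F_f$ be the distribution function of $X/m$, and let $\|\cdot\|$ be the supremum norm.

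**Lemma 4.** *Let $f$ be as in Theorem 1, and let $x$ be a continuity point of $f$ with $0<f(x)<\infty$. If $f_j$ are unimodal densities with $\|F_{f_j}-F_f\|\to0$, and $x_j\to x$, then $\liminf w_{f_j}(x_j)\ge w_f(x)$.*

*Proof.* For every half-line $A$,
$$P(Y\in A)^m\le P(X/m\in A). \tag{5}$$
So the laws with densities $f_j$ are tight. Any weak limit is a unimodal law (Dharmadhikari and Joag-dev (1988), Chapter 1) whose $m$th convolution power has density $f^{*m}$. It has no atom, so it has a unimodal density, which must be $f$. Hence $f_j\to f$ weakly.

Let $y_j\to y$, where $f$ is continuous at $y$, and let $\delta>0$. For large $j$, unimodality shows that $f_j(y_j)$ is at least the smaller of the averages of $f_j$ over $[y-2\delta,y-\delta]$ and $[y+\delta,y+2\delta]$. Letting $j\to\infty$ and then $\delta\to0$ gives
$$\liminf f_j(y_j)\ge f(y). \tag{6}$$
By dominated convergence $\int(f-f_j)^+\to0$, so $f_j\to f$ in $L^1$.

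Fix $H>0$ and split $f_j$ into $b_j=\min(f_j,H)$ and $r_j=(f_j-H)^+$. Then
$$f_j^{*m}=r_j^{*m}+b_j*s_j,\qquad s_j=\sum_{i=0}^{m-1}f_j^{*i}*r_j^{*(m-1-i)} .$$
Define $b,r,s$ from $f$ in the same way. We have $b_j\to b$, $r_j\to r$ and $s_j\to s$ in $L^1$. For every $H'>0$,
$$\|b_j*s_j-b*s\|\le H\|s_j-s\|_1+H'\|b_j-b\|_1+H\int(s-H')^+ .$$
So $b_j*s_j$ converges uniformly to $b*s$, which is continuous and at most $f^{*m}$. Apply Lemma 3 to the unimodal function $r_j$. If $f_j(x_j)<\infty$, we obtain
$$mf_j^{*m}(mx_j)\le g(x)+o(1)+m^2\|r_j\|_1^{m-1}f_j(x_j).$$
Dividing by $f_j(x_j)$ and using (6),
$$\limsup 1/w_{f_j}(x_j)\le1/w_f(x)+m^2\|r\|_1^{m-1}.$$
The last term vanishes as $H\to\infty$. ∎

*Proof of Theorem 1.* Take $B=16$ and $\varepsilon_k=n_k^{-1/2}\log n_k$. Let $\hat F_k$ be the empirical distribution function of the first $n_k$ copies of $X/m$. Define $L_k(x)$ as the smaller of $\sqrt{n_k}$ and
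$$\inf\{w_h(y):\ h\text{ a unimodal density},\ \|F_h-\hat F_k\|<\varepsilon_k,\ |y-x|<\varepsilon_k\}.$$
For each $(h,y)$, the constraints define an open set of values of $x$ and the sample. So $L_k$ is upper semicontinuous, and hence Borel.

Let $E_k$ be the event $\|\hat F_k-F_f\|\le\varepsilon_k/2$. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart (1990)),
$$P(E_k^c)\le2\exp(-(\log n_k)^2/2).$$
Choose $n_1$, depending only on $m$, so large that $\varepsilon_{k-1}\ge3\varepsilon_k$ and $P(E_{k-1}^c)+P(E_k^c)\le c/(4n_k^2)$ for all $k\ge2$. On $E_{k-1}\cap E_k$, every pair $(h,y)$ admitted at stage $k$ is admitted at stage $k-1$. This proves (i).

On $E_k$ the pair $(f,x)$ is admitted, so $L_k(x)\le w_f(x)$. Also, every admitted $h$ has $\|F_h-F_f\|<2\varepsilon_k$. Since $\sqrt{n_k}P(E_k^c)\to0$, Lemma 4 gives (ii). Lemma 2 completes the proof. ∎

**Remark 1.** No algorithm is correct on all densities that are supported on $[0,1]$, continuous there and bounded by 3, although each of them is determined by its convolution power.

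To see this, run a correct algorithm under two densities $f$ and $h$. Use the same uniform variates, and couple each pair of copies maximally. The outputs agree unless $N>n$ or one of the first $\min(N,n)$ pairs differs. Therefore
$$\|f-h\|_1\le2P(N>n)+E\min(N,n)\,\|f^{*m}-h^{*m}\|_1, \tag{7}$$
where $P$ and $E$ refer to $f$.

Take $f$ uniform on $[0,1]$ and $h$ proportional to $1+\cos(Rx^2)$ on $[0,1]$. By van der Corput's lemma, their characteristic functions differ by $O(R^{-1/2})$ uniformly. Plancherel's theorem then shows that $f^{*m}-h^{*m}\to0$ in $L^2[0,m]$, and hence in $L^1$, as $R\to\infty$. But $\|f-h\|_1\to2/\pi$, which contradicts (7) for large $n$.

**Self-decomposable distributions.** Here the bounds $L_k$ can be made explicit. Let $\varphi$ be the characteristic function of $Y$. Self-decomposability means that, for every $0<u<1$, $\varphi(t)$ is the product of $\varphi(ut)$ and another characteristic function. Consequently $|\varphi|$ is nonincreasing on $[0,\infty)$. Self-decomposable laws are unimodal (Yamazato (1978)), so both $f$ and $g$ are unimodal. We use their continuous versions.

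*Proof of Theorem 2.* Choose $\eta>0$ with $\beta=1/(2m)-4\eta>\gamma$. For $n=n_k$ put
$$R=n^\eta,\qquad\rho=n^{-1/2+\eta},\qquad a_k=n^{-1/(2m)+3\eta},\qquad b_k=n^{-1/2+3\eta}.$$
Take $B$ so large that $a_k\le a_{k-1}/3$ and $b_k\le b_{k-1}/3$. The estimates below hold uniformly over $\mathcal F$ once $n_1$ is large enough.

Let $\hat\Phi$ be the empirical characteristic function of $n$ copies of $X$. Let $\tau$ be the largest number in $[0,R]$ such that $|\hat\Phi|\ge3\rho$ on $[0,\tau]$. On $[-\tau,\tau]$, let $\hat\varphi$ be the continuous $m$th root of $\hat\Phi$ with $\hat\varphi(0)=1$. Put
$$\hat f(x)=\frac1{2\pi}\int_{-\tau}^{\tau}e^{-itx}\hat\varphi(t)\,dt,\qquad\hat g(x)=\frac m{2\pi}\int_{-R}^{R}e^{-imtx}\hat\Phi(t)\,dt .$$
Define $L_k$ as $(\hat f-2a_k)^+/(\hat g^++2b_k)$, clipped to the interval $[c,\sqrt n]$.

Let $E_k$ be the event that $|\hat\Phi-\varphi^m|\le\rho$ throughout $[-R,R]$. Then $P(E_k^c)=O(n^{-j})$ for every $j$. Indeed, the moment bounds show that, apart from an event of such probability, all copies lie in $[-n,n]$. In that case $\hat\Phi$ and $\varphi^m$ are $n$-Lipschitz, and it suffices to apply Hoeffding's inequality on a grid of mesh $n^{-2}$.

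Suppose that $E_k$ occurs. For $|t|\le\tau$ we have $|\varphi|^m\ge2\rho$. The function $v=\hat\varphi/\varphi$ is continuous there, $v(0)=1$, and
$$|v^m-1|\le\rho/|\varphi|^m\le1/2 .$$
So $v$ is the principal root of $v^m$, and $|v-1|\le|v^m-1|$. This gives
$$|\hat\varphi-\varphi|\le\rho/|\varphi|^{m-1}\le\rho^{1/m}.$$
For $\tau<|t|\le R$, monotonicity gives $|\varphi(t)|^m\le|\varphi(\tau)|^m\le4\rho$. By regularity, $\int_{|t|>R}|\varphi|\le C/n$. Fourier inversion now yields $\|\hat f-f\|\le a_k$ and $\|\hat g-g\|\le b_k$. Hence, on $E_k$,
$$\frac{(f-3a_k)^+}{g+3b_k}\le\frac{(\hat f-2a_k)^+}{\hat g^++2b_k}\le\frac{(f-a_k)^+}{g+b_k}\le\min(w,\sqrt n). \tag{8}$$
Our choice of $B$ gives $L_k\ge L_{k-1}$ on $E_{k-1}\cap E_k$, which proves (i). Condition (ii) follows from (8) as well.

It remains to prove (3). On $E_k$, wherever $g>0$, (8) gives
$$0\le(w-L_k)g\le\min(f,3a_k)+\frac{3b_kf}{g+3b_k}. \tag{9}$$
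By Hölder's inequality and the moment bounds, $\int f^\eta$ and $\int g^\eta$ are bounded over $\mathcal F$. So the first term on the right of (9) has integral at most $Ca_k^{1-\eta}$.

For $s>0$, the set $\{g\le s\}$ is the union of two half-lines, since $g$ is unimodal. Each has $g$-mass at most $s^{1-\eta}\int g^\eta$. By (5),
$$P\{g(Y)\le s\}\le Cs^{(1-\eta)/m}.$$
The last term of (9) therefore has integral at most
$$\int_0^1P\{g(Y)\le3b_k/u\}\,du\le Cb_k^{(1-\eta)/m}.$$
Both bounds are at most $Cn^{-\beta}$. Off $E_k$ we have $\int|w-L_k|g\le1+\sqrt n$. This proves (3), and Lemma 2 applies. ∎

## 4. THE KOLMOGOROV–SMIRNOV DISTRIBUTION

The variable $K^2$ has Laplace transform and density
$$\psi(s)=\prod_{j\ge1}\Big(1+\frac s{2j^2}\Big)^{-1}=\frac{\pi\sqrt{s/2}}{\sinh(\pi\sqrt{s/2})},\qquad p_0(x)=4\sum_{j\ge1}(-1)^{j+1}j^2e^{-2j^2x}.$$
Thus $p_0(x)\le Ce^{-2x}$ for $x>0$, and $p_0(x)\ge e^{-2x}$ for $x\ge1$. With $\Lambda(t)=\exp(-\frac\pi2\sqrt{|t|})$, the formula for $\psi$ gives
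$$|\psi(it)|\asymp|\psi(-1+it)|\asymp(1+|t|)^{1/2}\Lambda(t),\qquad t\in\mathbb R. \tag{10}$$

**Lemma 5.** *Suppose that an algorithm is correct for both $f$ and $h$, and that $EN^\gamma<\infty$ under $f$ for some $0<\gamma<1/2$. Let $\kappa=\int f^{*m}\log(f^{*m}/h^{*m})$. If $0<\kappa\le1$, then $\|f-h\|_1\le C\kappa^\gamma$, with $C$ independent of $h$.*

*Proof.* Let $P$ and $P'$ be the laws of a run under $f$ and $h$. We have $P(N>n)\le Cn^{-\gamma}$ and $E\min(N,n)\le Cn^{1-\gamma}$.

Restrict $P$ and $P'$ to the events determined by time $\min(N,n)$. By Wald's identity, their Kullback–Leibler divergence is $\kappa E\min(N,n)$. This bounds the squared Hellinger distance. Hence every such event $\Gamma$ satisfies $\sqrt{P'(\Gamma)}\ge\sqrt{P(\Gamma)}-\sqrt{C\kappa n^{1-\gamma}}$, and so
$$P'(\Gamma)\ge P(\Gamma)-C\sqrt{P(\Gamma)\,\kappa\,n^{1-\gamma}} .$$
Apply this with $n=2^j$ to the event that the output lies in $A$ and $2^{j-1}<N\le2^j$. For $j=0$, use $N\le1$ instead. Summing over $0\le j\le J$ gives
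$$\int_Ah\ge\int_Af-C2^{-J\gamma}-C\sqrt\kappa\,2^{J(1/2-\gamma)} .$$
Take $A=\{f>h\}$ and $1/\kappa\le2^J<2/\kappa$. ∎

*Proof of Theorem 3(a).* We perturb the Lévy measure at a high frequency, where the input changes much less than its root does.

The Lévy density of $K^2$ is $k_0(x)/x$, where $k_0(x)=\sum_{j\ge1}e^{-2j^2x}$. Fix a nonzero function $\chi\ge0$ of Gevrey class $5/4$, supported in $[1,2]$. Its Laplace transform is $O(\exp(-|\operatorname{Im}s|^{3/4}))$ for $-1\le\operatorname{Re}s\le0$. For large $R$, put
$$\sigma(x)=\theta R^{-1}\chi(x)\cos Rx,$$
and let $\hat\sigma$ be its Laplace transform.

On $[1,2]$ we have $k_0'\le-2e^{-4}$. So, for a small fixed $\theta>0$, the function $k_0(x)+x\sigma(x)$ is nonincreasing and nonnegative for all $R\ge1$. The Lévy density $k_0(x)/x+\sigma(x)$ therefore defines a self-decomposable law (Sato (1999), Corollary 15.11). Call its density $p_R$. It has transform $\psi(s)\exp(\hat\sigma(s)-\hat\sigma(0))$.

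Let $f_R$ be its $m$th convolution root. The $f_R$ and $f_0$ form a regular class, because the perturbations $\sigma$ are uniformly bounded and supported in $[1,2]$.

We first bound the distance between the inputs. Write
$$p_R=\frac{p_0+q}{1+\int q},\qquad q=p_0*\sum_{l\ge1}\frac{\sigma^{*l}}{l!}.$$
The function $q$ vanishes below 1. The bounds on $p_0$, together with $\int e^{2x}|\sigma|=O(1/R)$, give $|q|\le Cp_0/R$. So $p_R\ge p_0/2$ for large $R$. Bounding the divergence by the chi-square distance, and using Plancherel's theorem,
$$\kappa\le\int\frac{(p_R-p_0)^2}{p_R}\le C\int q^2e^{2x}\,dx\le C\int|\psi(-1+it)|^2\,|\hat\sigma(-1+it)|^2\,dt .$$
Here
$$|\hat\sigma(-1+it)|\le CR^{-1}\sum_\pm\exp(-|t\pm R|^{3/4}).$$
With $u=t\pm R$ we have $\Lambda(t)\le\Lambda(R)e^{\pi\sqrt{|u|}/2}$ and $1+|t|\le(1+R)(1+|u|)$. Thus (10) gives
$$\kappa\le C\Lambda(R)^2. \tag{11}$$

For the outputs, note that $\hat\sigma(iR)-\hat\sigma(0)\sim(\theta/2R)\int\chi$. Comparing the transforms of $f_R$ and $f_0$ at $iR$ gives
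$$\|f_R-f_0\|_1\ge|\psi(iR)|^{1/m}\,\big|e^{(\hat\sigma(iR)-\hat\sigma(0))/m}-1\big|\ge\frac{\Lambda(R)^{1/m}}{CR}. \tag{12}$$
If $EN^\gamma<\infty$ at $f_0$ for some $\gamma>1/(2m)$, we may assume that $\gamma<1/2$. Then Lemma 5, (11) and (12) give $\Lambda(R)^{1/m}\le CR\,\Lambda(R)^{2\gamma}$, which fails for large $R$. ∎

*Proof of Theorem 3(b).* Suppose that $EN<\infty$ at $f_0$. Letting $n\to\infty$ in (7), we have
$$\|f-f_0\|_1\le EN\,\|f^{*m}-p_0\|_1\qquad(f\in\mathcal G).$$
Take $\lambda_j=(1+uc_j)/(2j^2)$, where finitely many of the real numbers $c_j$ are nonzero and $u$ is small. The transform of $X$ becomes
$$\psi_u(s)=\psi(s)\prod_j\Big(1+\frac{uc_js}{s+2j^2}\Big)^{-1}.$$
Inversion along $\operatorname{Re}s=-1$ shows that $\|f^{*m}-p_0\|_1\le\int|(\psi_u-\psi)(-1+iy)|\,dy$. Bound $\|f-f_0\|_1$ below by the difference of the transforms at $it$, divide by $|u|$, and let $u\to0$. With $M(s)=\sum_jc_js/(s+2j^2)$, dominated convergence gives
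$$|M(it)|\,|\psi(it)|^{1/m}\le m\,EN\int|(M\psi)(-1+iy)|\,dy. \tag{13}$$
By partial fractions, we may take $M(s)=s^r\prod_{j=J+1}^{J+r}(1+s/(2j^2))^{-1}$. Letting $J\to\infty$ shows that (13) also holds for $M(s)=s^r$, for every integer $r\ge1$.

Choose $t=(4mr/\pi)^2$. By (10), the left side of (13) is at least $C^{-1}(4mr/(\pi e))^{2r}$. By (10), the substitution $v=\sqrt{1+|y|}$ and Stirling's formula, the right side is at most
$$C\int_0^\infty v^{2r+2}e^{-\pi v/2}\,dv\le Cr^3\big(4r/(\pi e)\big)^{2r}.$$
These constants do not depend on $r$. Hence $m^{2r}\le Cr^3$ for all $r$, a contradiction. ∎

**Related limit distributions.** The square of Kuiper's limit variable $V$ is distributed as the sum of two independent copies of $K^2$. This sum can be halved with a single copy: $K$ is distributed as $V/(1+U)$, with $U$ uniform on $(0,1)$ and independent of $V$ (see Biane, Pitman and Yor (2001)). The next halving, which is the one in Devroye's remark, has no formula of this kind.

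**Lemma 6.** *There is no $Z\ge0$, independent of $K$, such that $Z^2K^2$ is distributed as $\pi^2W^2/4$.*

*Proof.* If there were, the Laplace transforms at $s=2z^2/\pi^2$ would give
$$(z/\sinh z)^{1/2}=E\,[Zz/\sinh(Zz)],\qquad z>0. \tag{14}$$
The variable $\pi^2W^2/4$ has finite exponential moments of all orders below 2, while $Ee^{2K^2}=\infty$. Hence $Z\le1$ almost surely. Since $u/\sinh u\ge e^{-u}$, (14) gives $Ee^{-Zz}=O(\sqrt z\,e^{-z/2})$ as $z\to\infty$. Hence $Z\ge1/2$ almost surely.

Dividing (14) by $z$, we obtain
$$\sqrt2\,z^{-1/2}e^{-z/2}(1-e^{-2z})^{-1/2}=2\sum_{j\ge0}E\big[Ze^{-(2j+1)Zz}\big].$$
The left side is the Laplace transform of a measure with density at least $(2/\pi)^{1/2}(y-1/2)^{-1/2}$ on $(1/2,\infty)$. The right side is the transform of a measure carried by the intervals $[j+1/2,\,2j+1]$, $j\ge0$, none of which meets $(1,3/2)$. This contradicts the uniqueness theorem for Laplace transforms. ∎

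**Remark 2.** We have not settled the endpoint $\gamma=1/(2m)$. The perturbations used for Theorem 3(a) are not sums of gamma variables. For the class $\mathcal G$, our results only place the critical exponent between $1/(2m)$ and 1.
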